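\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\vect}[1]{|#1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

\title{Bootstrapping in large steps:\\ An approximation scheme for the closest stabilizer code\\ and for regularized magic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
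Given copies of an arbitrary $n$-qubit state $\rho$, we look for the closest stabilizer state of any rank, with closeness measured by normalized Hilbert--Schmidt overlap. This means maximizing $\tr(\Pi\rho)/\sqrt{\tr\Pi}$ over stabilizer projectors $\Pi$. Call the maximum $\Gamma$. For every fixed $\eta>0$ we find a projector of value at least $(1-\eta)\Gamma^{1+\eta}$ in time $\poly(n,1/\Gamma)$. Earlier methods take quasipolynomial time or lose a large constant in the exponent. We obtain the following consequences.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{Magic estimation}: The regularized min-relative entropy of magic $M$ of any real pure state can be estimated to error $\eta(M+1)$ in time $\poly(n,2^M)$.
\item \textbf{Stabilizer states}: If a pure state has nonnegative amplitudes and stabilizer fidelity $F$, a stabilizer state of fidelity $(1-\eta)F^{1+\eta}$ can be learned in time $\poly(n,1/F)$.
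\item \textbf{Densest affine subspace}: Chen, Gong, Ye, and Zhang proposed this problem as a barrier to faster agnostic tomography. On $N$ points it has a classical polynomial-time $N^\eta$-approximation.
\end{itemize}
Some loss is unavoidable: under the quantum exponential time hypothesis, additive error $\eps$ cannot be reached in time $\poly(n,1/\eps)$.
\end{abstract}

\section{Introduction}

Agnostic tomography asks for the best description of an unknown quantum state within a simple class. For stabilizer states, the quality of the best description is the stabilizer fidelity $F(\rho)$, a basic measure of magic. A learner that is close to optimal therefore also measures magic.

Chen, Gong, Ye, and Zhang~\cite{CGYZ} introduced \emph{stabilizer bootstrapping}, which finds an almost closest stabilizer state in time $\poly(n)\cdot(1/F)^{O(\log 1/F)}$. Their first open question asks for polynomial time when $F=1/\poly(n)$. Arunachalam, Dutt, Grewal, and Gupte~\cite{ADGG} recently reached polynomial time for pure inputs, with an output of fidelity $F^C$ for an unspecified constant $C$. So the magic $\log(1/F)$ can be found accurately in quasipolynomial time, or up to the factor $C$ in polynomial time. We ask:
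\begin{center}
\emph{Can a polynomial-time algorithm find stabilizer structure with the optimal exponent?}
\end{center}
We show that it can once the class is enlarged to stabilizer states of every rank. In several important cases, the answer for the larger class is also the answer for pure stabilizer states.

\begin{definition}
A \emph{stabilizer projector} is the projector $\Pi$ onto a stabilizer code; we allow $\Pi=I$. For a positive semidefinite operator $\rho$, put
\[
\val(\rho,\Pi)=\frac{\tr(\Pi\rho)}{\sqrt{\tr\Pi}},\qquad
\Gamma(\rho)=\max_\Pi\val(\rho,\Pi),\qquad
F(\rho)=\max_{\tr\Pi=1}\val(\rho,\Pi).
\]
For a vector $\psi$, not necessarily normalized, these refer to $\rho=\ket\psi\bra\psi$.
\end{definition}

There are two ways to read $\Gamma$. Up to the factor $\|\rho\|_2$, the value is the geometric-mean fidelity $\tr(\rho\sigma)/\|\rho\|_2\|\sigma\|_2$~\cite{WYY} with the mixed stabilizer state $\sigma=\Pi/\tr\Pi$. Also, $\tr(\Pi\rho)$ is the largest fidelity of $\rho$ with a state in the code. Hence $\Gamma$ is the best fidelity with a state of stabilizer dimension $n-t$, discounted by $2^{-t/2}$ and optimized over $t$. Every state satisfies $\Gamma^2\le F\le\Gamma$.

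\subsection{Our results}

\subsubsection{Stabilizer codes}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For every fixed $\eta>0$, there is an algorithm that takes copies of any $n$-qubit mixed state with $\Gamma(\rho)\ge\tau$ and outputs a stabilizer projector with $\val(\rho,\Pi)\ge(1-\eta)\Gamma(\rho)^{1+\eta}$. It runs in time $\poly(n,1/\tau)$.
\end{theorem}

The core is a classical algorithm. Given an $n$-qubit density matrix, it approximates the best of the $2^{\Theta(n^2)}$ codes within a factor $2^{\eta n}$ in time $2^{O(n)}$ (Theorem~\ref{thm:explicit}).

\subsubsection{Regularized magic}

Stabilizer fidelity is not multiplicative~\cite{BBC}. The magic per copy is given by the regularized min-relative entropy
\[
M(\psi)=\lim_{k\to\infty}\frac1k\log\frac1{F(\psi^{\otimes k})},
\]
which involves an optimization over unboundedly many qubits.

\begin{theorem}[Informal, see Corollary~\ref{cor:magic}]
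Suppose $\psi$ is real, or more generally Clifford-equivalent to its complex conjugate. For every fixed $\eta>0$, one can estimate $M=M(\psi)$ to error $\eta(M+1)$ from copies of $\psi$ in time $\poly(n,2^M)$.
\end{theorem}

This covers the whole range $M=O(\log n)$ in polynomial time. It applies, for instance, to every nondegenerate eigenstate of a real Hamiltonian.

\subsubsection{Nonnegative amplitudes and dense subspaces}

The \emph{Densest Affine Subspace} problem asks, given $A\subseteq\F_2^n$, for an affine subspace $V$ maximizing $I(A,V)=|A\cap V|^2/(|A||V|)$. It is the special case of agnostic tomography in which the input is a subset state. Ref.~\cite{CGYZ} singled it out as an obstacle to polynomial time.

\begin{theorem}[Informal, see Corollaries~\ref{cor:nonneg} and~\ref{cor:das}]
Fix $\eta>0$. For a pure state with nonnegative amplitudes, a stabilizer state of fidelity $(1-\eta)F^{1+\eta}$ can be learned in time $\poly(n,1/F)$. Densest Affine Subspace can be approximated within a factor $|A|^\eta$ in classical randomized polynomial time.
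\end{theorem}

\subsubsection{Lower bound}

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
Under the quantum exponential time hypothesis, $\Gamma$ cannot be estimated to additive error $\eps$ in time $\poly(n,1/\eps)$, even for pure states.
\end{theorem}

\subsection{Bootstrapping in large steps}\label{sec:recipe}

A round of stabilizer bootstrapping guesses one stabilizer of the target and postselects on it. The guess costs a factor $\poly(1/F)$ and improves the fidelity by a constant factor, so $\log(1/F)$ rounds are needed. We obtain $\Omega(\log 1/F)$ stabilizers for the same price.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \textbf{Localize.} Restrict to a code on $m=O(\log1/F)$ logical qubits and learn the restricted state in full.
\item \textbf{If the fidelity is small, stop.} Suppose the current code has $t$ logical qubits and the postselected state has stabilizer fidelity below $2^{-t/2+\eta m}$. Then the code itself has nearly as much value as any stabilizer state inside it.
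\item \textbf{Otherwise, find many stabilizers at once.} List $2^{O(m)}$ stabilizer groups. One of them has at least $\eta m$ generators, almost all of which stabilize the target.
\item \textbf{Project and repeat.} There are at most $1/\eta$ rounds.
\end{enumerate}
This finds a code that competes with the best \emph{pure} stabilizer state. To compete with the best code, we run Steps 2--4 on the density matrix viewed as a vector.

\subsection{Outlook}

Our results do not settle the question of~\cite{CGYZ} as it was posed, with a pure output and a general input. Two further questions remain.

\medskip\noindent\textbf{Dependence on $\eta$.} The exponent of our running time grows extremely fast with $1/\eta$, and the algorithm is not practical. Can the exponent be made $\poly(1/\eta)$?

\medskip\noindent\textbf{Exact optimization.} Our lower bound for $\Gamma$ is $(1/\eps)^{\Omega(\log\log1/\eps)}$. We do not know whether it is tight, or whether Densest Affine Subspace can be solved exactly in polynomial time.

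\subsection{Roadmap}

Sections~\ref{sec:overview}--\ref{sec:prelim} contain an overview, related work, and preliminaries. Section~\ref{sec:classical} develops three tools for distributions on $\F_2^n$. Section~\ref{sec:explicit} treats explicitly given states, and Section~\ref{sec:copies} treats states given by copies. Section~\ref{sec:lower} proves the lower bound.

\section{Overview of techniques}\label{sec:overview}

The work lies in Step 3. Suppose we measure $c$ commuting Pauli operators. The outcomes of the target fill an unknown affine subspace $V\subseteq\F_2^c$, while the input gives a known distribution $p$. Linear equations satisfied by $V$ are stabilizers of the target. So we want a small known subspace that nearly contains $V$.

\medskip\noindent\textbf{Rounding.} Suppose a known distribution $\mu$ can encode a nearly uniform point of $V$ in $h$ bits. We show how to list subspaces, one of which has dimension about $h$ at most and nearly contains $V$. The polynomial Freiman--Ruzsa (PFR) theorem loses a constant in the exponent, which we cannot afford. We therefore apply it only after reaching a set of doubling $2^{\delta m}$ with $\delta$ tiny. The operations that lead there lose nothing on average.

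\medskip\noindent\textbf{Spreading.} The overlap of input and target is a sum of signed contributions, one for each point of $V$. Because the target is optimal, no subspace of codimension $j$ carries more than a $2^{-j/2}$ fraction of this sum. We deduce that the positive contributions dominate a distribution $\nu$ that has entropy rate at least $1/2$ in every linear quotient of $V$.

\medskip\noindent\textbf{Extraction.} Rounding needs nearly uniform points, and $\nu$ may be far from uniform. We prove that $k$ samples from $\nu$ have $k/2$ linear combinations whose joint entropy is nearly maximal, with $k$ \emph{independent of the dimension}. The same combinations of samples from $p$ provide $\mu$. Constant $k$ keeps the time polynomial, and the rate $1/2$ matches the threshold $2^{-t/2}$ in Step 2.

\medskip\noindent\textbf{Choosing the measurement.} A chain rule now bounds $h$, provided two inequalities hold. If either fails, rounding finds a measurement that is much better aligned with the target. This can happen only a constant number of times.

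\section{Related works}

\noindent\textbf{Learning stabilizer structure.} Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL} gave an exponential-time agnostic learner, which~\cite{CGYZ} improved to quasipolynomial time. The latter was dequantized in~\cite{BC} and used for algorithmic PFR in~\cite{CBADG}. The closest work to ours is~\cite{ADGG}, and we use two of its theorems as subroutines. Combined with the boosting of Arunachalam and Dutt~\cite{AD}, it also gives an improper learner with fidelity at least $F-\eps$. That learner may exceed $F$ by any amount, so it does not determine the magic. Our deflation step in Section~\ref{sec:copies} is in the spirit of this boosting.

\medskip\noindent\textbf{Magic estimation.} Bravyi et al.~\cite{BBC} call a pure state \emph{stabilizer aligned} if $\Gamma=F$, and show that alignment governs the multiplicativity of $F$. Lemmas~\ref{lem:operator} and~\ref{lem:product} below are constructive mixed-state versions of their arguments. The identity $M=\log(1/\Gamma)$ for real states is an easy consequence of those ideas; our contribution is the algorithm. Further additivity results appear in~\cite{RTT}. Stabilizer R\'enyi entropies~\cite{LOH} are easier to evaluate, but are known to determine $\log(1/F)$ only up to constant factors. Exact algorithms for $F$~\cite{HHMY} take time $2^{\Theta(n^2)}$, and Leone, Eisert, and Oliviero~\cite{LEO} prove a nearly matching conditional lower bound for linear optimization over stabilizer states.

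\medskip\noindent\textbf{Additive combinatorics and coding.} Our rounding lemma uses the sums and fibres from the proof of PFR by Gowers, Green, Manners, and Tao~\cite{GGMT}, with a convex potential as in channel polarization~\cite{Arikan}. The spreading lemma combines the tree proof of Frostman's lemma with the standard uncrossing method. If $k$ may depend on the dimension, the extraction lemma follows from the usual analysis of random linear codes, as in the work of K\"orner and Marton~\cite{KM}. Dimension-free consequences of entropic PFR for sums of two variables are due to Cohen and Zakharov and to Park; see~\cite{Park}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two. Implied constants may depend on fixed parameters such as $\eta,\eps,\lambda$. The direction of an affine subspace $V$ is the linear subspace $V_0=V+V$. For a function $a$, write $a(B)=\sum_{x\in B}a(x)$. Shannon entropy is $H$, and
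\[
H(\nu,\mu)=\E_{x\sim\nu}\log\frac1{\mu(x)}\ \ge\ H(\nu)
\]
is cross entropy. Explicit vectors and matrices have entries in $\mathbb Q(i)$, and we suppress polynomial factors in their bit length. Randomized subroutines are amplified so that all calls whose promises hold succeed together with probability $0.99$. Calls whose promises fail are stopped at their time bound.

\subsection{Stabilizer states and projectors}

We identify Pauli operators, up to phase, with the symplectic space $\F_2^{2n}$. We use the following standard facts.
\begin{enumerate}[label=(S\arabic*),leftmargin=*,itemsep=0pt]
\item A stabilizer projector maps a stabilizer state to a multiple of a stabilizer state. Every marginal of a stabilizer state is a normalized stabilizer projector.
\item Let $\phi$ be a stabilizer state with Lagrangian subspace $S$, and let $R\cong\F_2^c$ consist of the $Z$-strings on the first $c$ qubits. Then $\phi=|V|^{-1/2}\sum_{x\in V}\ket x\phi_x$, where $V$ is affine and $V_0$ is the annihilator of $R\cap S$. Each $\phi_x$ is a stabilizer state with Lagrangian $((S\cap R^\perp)+R)/R$.
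\item For each stabilizer projector $\Pi$ there are an affine subspace $V$, its \emph{support}, and a subspace $W\subseteq V_0$ such that $|\bra x\Pi\ket y|=1/|W|$ if $x\in V$ and $x+y\in W$. All other entries vanish. In particular, $\tr\Pi=|V|/|W|$.
\end{enumerate}
For affine $B$, let $P_B=\sum_{x\in B}\ket x\bra x$. Let $\vect K=\sum_{ij}K_{ij}\ket i\ket j$. Call $K$ a \emph{stabilizer operator} if $\vect K$ is a nonzero multiple of a stabilizer state. By (S1), this includes nonzero products of stabilizer projectors.

\begin{lemma}\label{lem:operator}
Let $K$ be a stabilizer operator. The projectors $\Pi_1,\Pi_2$ onto the ranges of $K^\dagger$ and $K$ are stabilizer projectors, and for every $\rho\succeq0$,
\[
|\tr(K\rho)|/\|K\|_2\le\sqrt{\val(\rho,\Pi_1)\val(\rho,\Pi_2)}\le\Gamma(\rho).
\]
Consequently $F(\vect\rho)=\Gamma(\rho)^2$.
\end{lemma}
\begin{proof}
By (S1), we can rescale $K$ so that $K^\dagger K=\Pi_1$ and $KK^\dagger=\Pi_2$ are stabilizer projectors. Both have trace $\|K\|_2^2$. Cauchy--Schwarz gives
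\[
|\tr(K\rho)|=|\langle\Pi_2\sqrt\rho,K\sqrt\rho\rangle|\le\sqrt{\tr(\Pi_2\rho)\tr(\Pi_1\rho)}.
\]
Equality with $\Gamma(\rho)$ is attained when $K$ is an optimal projector.
\end{proof}

\begin{lemma}\label{lem:product}
For $\rho,\sigma\succeq0$ and every stabilizer projector $\Pi$, there are stabilizer projectors with
\[
\val(\rho\otimes\sigma,\Pi)^2\le\val(\rho,\Pi_A)\val(\rho,\Pi_A')\val(\sigma,\Pi_B)\val(\sigma,\Pi_B').
\]
They can be found in time polynomial in the size of the matrices. In particular, $\Gamma(\rho\otimes\sigma)=\Gamma(\rho)\Gamma(\sigma)$.
\end{lemma}
\begin{proof}
Let $T$ be the stabilizer group of $\Pi$. Let $T_A,T_B$ be the subgroups that act on one factor only, with projectors $\Pi_A,\Pi_B$. Choose representatives $P_j\otimes Q_j$ for the $r$ cosets of $T_AT_B$ in $T$. Then
\[
\Pi=\frac1r\sum_jP_j\Pi_A\otimes Q_j\Pi_B,\qquad \tr\Pi=\frac{\tr\Pi_A\tr\Pi_B}{r},
\]
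and by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\tr(\Pi(\rho\otimes\sigma))^2\le\frac1{r^2}\sum_j\tr(P_j\Pi_A\rho)^2\sum_j\tr(Q_j\Pi_B\sigma)^2.
\end{equation}
The $P_j$ form a subspace of $r$ distinct logical Paulis of the code $\Pi_A$. In a suitable Clifford frame, this subspace consists of all Paulis on $a$ logical qubits times all $Z$-strings on $c$ others, so $r=4^a2^c$. Let $\Pi_x\preceq\Pi_A$ fix those $c$ qubits to $x$, and let $\rho_x$ be the marginal of $\Pi_x\rho\Pi_x$ on the $a$ qubits. Let $\Pi'_A$ be the $\Pi_x$ of largest value. By Parseval,
\begin{equation}\label{eq:parseval}
\begin{split}
\sum_j\tr(P_j\Pi_A\rho)^2=2^{a+c}\sum_x\tr(\rho_x^2)&\le2^{a+c}\tr(\Pi'_A\rho)\tr(\Pi_A\rho)\\
&=\sqrt r\,\tr(\Pi_A)\val(\rho,\Pi_A')\val(\rho,\Pi_A).
\end{split}
\end{equation}
Insert this and its analogue for $\sigma$ into~\eqref{eq:cs}. Product projectors give $\Gamma(\rho\otimes\sigma)\ge\Gamma(\rho)\Gamma(\sigma)$.
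\end{proof}

\subsection{Subroutines}

The Ruzsa distance is $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It obeys the triangle inequality, and $|H(X)-H(Y)|\le2d[X;Y]$. A subspace $U$ stands for its uniform distribution. From $H(X\bmod U)=H(X+U)-\dim U$ we get $H(X\bmod U)\le2d[X;U]$.

\begin{fact}[Entropic PFR~\cite{GGMT}]\label{fact:pfr}
For $\F_2^n$-valued $X,Y$, some subspace $U$ has $d[X;U]\le11\,d[X;Y]$.
\end{fact}

\begin{fact}[Algorithmic PFR~{\cite[Theorem 1.2]{ADGG}}]\label{fact:apfr}
Suppose $A\subseteq\F_2^n$ and $|A+A|\le K|A|$. With samples and membership queries, one can find in randomized time $\poly(n,K)$ a subspace of size at most $|A|$ of which $(2K)^{O(1)}$ translates cover $A$.
\end{fact}

The \emph{energy} of $R\subseteq\F_2^n$ is $\sum_v|R\cap(R+v)|^2$. If it is at least $|R|^3/K$, the Balog--Szemer\'edi--Gowers theorem gives a subset of density $(2K)^{-O(1)}$ and doubling $(2K)^{O(1)}$. This subset can be found in time $\poly(n,|R|)$~\cite{SSV,CL}. Together with Fact~\ref{fact:apfr}, this gives:

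\begin{fact}\label{fact:energy}
There is an absolute constant $C_0$ such that, given $R$ of energy at least $|R|^3/K$, one can find in randomized time $\poly(n,|R|)$ an affine subspace $B$ with $|B|\le|R|$ and $|B\cap R|\ge(2K)^{-C_0}|R|$.
\end{fact}

\begin{fact}[Self-correction~{\cite[Section 1.2.2]{ADGG}}]\label{fact:self}
Given copies of a pure state with stabilizer fidelity at least $f$, where $f\le1/2$, one can find a stabilizer state of fidelity $f^{O(1)}$ in time $\poly(n,1/f)$.
\end{fact}

\begin{lemma}\label{lem:weak}
Fact~\ref{fact:self} also holds for mixed states.
\end{lemma}

The proof is a routine reduction, given in Appendix~\ref{app}.

\section{Properties of distributions on subspaces}\label{sec:classical}

\subsection{Rounding to a subspace}

\begin{lemma}\label{lem:sets}
Fix $\lambda\ge2$ and $0<\eps\le1$. Given an integer $m\ge1$ and $P\subseteq\F_2^n$ with $|P|\le2^m$, one can compute in time $2^{O(m)}\poly(n)$ a list of subspaces with the following property. For every affine $V$ of dimension at most $m$, some listed $U$ satisfies
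\[
\dim(U\cap V_0)-\frac{\dim U}\lambda\ \ge\ \log|P\cap V|-\frac{\log|P|}\lambda-\eps m.
\]
\end{lemma}
\begin{proof}
For bounded $m$, list the directions of the affine hulls of all subsets of $P$. The hull of $P\cap V$ works. So assume $m$ is large, and put $L=\lambda m$, $\delta=\eps/(4C_0)$, and $\theta=\eps/(8\lambda^2)$.

The algorithm lists $\{0\}$ and explores a tree of nonempty sets, rooted at $P$, to a constant depth. It discards sets of size above $2^L$. At a node $Q$ it starts from $R=Q$. While $R$ is nonempty and has energy at least $2^{-\delta m}|R|^3$, it finds $B$ by Fact~\ref{fact:energy}, lists $B_0$, and removes $B$ from $R$. This takes at most $(L+1)2^{C_0(\delta m+1)}$ steps. With the final $R$, the children of $Q$ are the nonempty sets among
\[
R_v=R\cap(R+v),\qquad \Sigma_r=\{v:r\le|R_v|<2r\}\quad(r=1,2,4,\dots).
\]

For the analysis fix $V$, and define
\[
h(Q)=\max_y\log|Q\cap(V_0+y)|-\frac{\log|Q|}\lambda,\qquad \Phi(Q)=h(Q)+\frac\theta m\log^2|Q|.
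\]
We need a listed $U$ with $h(U)\ge h(P)-\eps m$. If $h(P)\le\eps m$, take $U=\{0\}$. So assume $h(P)>\eps m$.

Consider a node $Q$ with $|Q|\le2^{2L}$ and $\Phi(Q)\ge\Phi(P)$. Then $\Phi(Q)-h(Q)\le\eps m/2$, so $h(Q)\ge h(P)-\eps m/2>0$. This forces $|Q|\le2^L$, so $Q$ is not discarded, and its children have size at most $2^{2L}$. Let $V'$ be the coset that attains $h(Q)$. If the removed sets cover half of $Q\cap V'$, one of them satisfies
\[
h(B_0)=h(B)\ge h(Q)-C_0\delta m-O(\log m)\ge h(P)-\eps m,
\]
and we are done. Otherwise we claim that some child has potential at least $\Phi(Q)+\Omega(m)$. Since $0\le\Phi(P)$ and $\Phi(Q)\le2m$, the claim shows that constant depth suffices.

Let $b=|R\cap V'|\ge|Q\cap V'|/2$. We have $\sum_{v\in V_0}|R_v\cap V'|=b^2$. Hence there are $r$ and $v\in\Sigma_r$ with
\begin{equation}\label{eq:children}
|\Sigma_r\cap V_0|\cdot|R_v\cap V'|\ge b^2/(L+1).
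\end{equation}
Write $\ell=\log|R|$, $x=\log|\Sigma_r|$, and $y=\log|R_v|$. Counting pairs gives $x+y\le2\ell+1$. The low energy of $R$ gives $x+2y\le3\ell-\delta m+2$. In terms of $u=\ell-(x+y)/2$ and $z=(x-y)/2$, these say
\[
u\ge-\tfrac12,\qquad 3u+z\ge\delta m-2.
\]
So $\max(u,z)\ge\delta m/5$. The function $g(s)=\theta s^2/m-s/\lambda$ has derivative in $[-1/\lambda,-1/(2\lambda)]$ on $[0,2L]$. Therefore
\[
\frac{g(x)+g(y)}2=g(\ell-u)+\frac{\theta z^2}m\ge g(\ell)+\frac u{2\lambda}+\frac{\theta z^2}m-1\ge g(\log|Q|)+\Omega(m).
\]
With~\eqref{eq:children}, the average of $\Phi(\Sigma_r)$ and $\Phi(R_v)$ is at least $\Phi(Q)+\Omega(m)-O(\log m)$. This proves the claim.
\end{proof}

\begin{corollary}\label{cor:round}
Fix $\lambda\ge2$ and $0<\eps\le1$. Given a distribution $\mu$ on $\F_2^c$ with $c\le m$, one can compute in time $2^{O(m)}$ a list of subspaces with the following property. For every affine $V$ and every distribution $\nu$ on $V$, some listed $U$ satisfies
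\[
\dim U-\lambda\dim(U\cap V_0)\le H(\nu,\mu)-\lambda H(\nu)+\eps m.
\]
\end{corollary}
\begin{proof}
For bounded $m$, list all subspaces and take $U=V_0$. Otherwise let $P_j=\{x:\mu(x)\ge2^{-j}\}$ for $0\le j<m$, and $P_m=\F_2^c$. Then $|P_j|\le2^j$. Draw $X\sim\nu$ and let $j(X)$ be the first index with $X\in P_j$. We have
\[
\E\log|P_{j(X)}|\le H(\nu,\mu)+1,\qquad \E\log|P_{j(X)}\cap V|\ge H(\nu)-\log(m+1).
\]
So some $j$ has $\log|P_j|-\lambda\log|P_j\cap V|\le H(\nu,\mu)-\lambda H(\nu)+O(\log m)$. Apply Lemma~\ref{lem:sets} to every $P_j$ with accuracy $\eps/(2\lambda)$.
\end{proof}

\subsection{Spreading a signed function}

\begin{lemma}\label{lem:spread}
Let $V$ be affine of dimension $\kappa$. Suppose $a:V\to\mathbb R$ satisfies $a(V)=1$ and $a(B)\le K\sqrt{|B|/|V|}$ for every affine $B\subseteq V$. Then there is a distribution $\nu\le\max(a,0)$ such that $X\sim\nu$ satisfies
\[
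H(X\bmod W)+\tfrac12\dim W\ge\tfrac12\kappa-\log K\qquad\text{for every subspace }W\subseteq V_0.
\]
\end{lemma}
\begin{proof}
Call the left side $f(\nu,W)$, where $\nu$ ranges over the nonempty compact convex set of distributions below $a_+=\max(a,0)$. The function $f$ is concave in $\nu$. By the minimax theorem,
\[
\max_\nu\min_Wf(\nu,W)=\min_\pi\max_\nu\E_{W\sim\pi}f(\nu,W).
\]
Among the optimal $\pi$, choose one that maximizes $\E(\dim W)^2$. Submodularity of entropy gives
\[
f(\nu,W\cap W')+f(\nu,W+W')\le f(\nu,W)+f(\nu,W').
\]
If the support of $\pi$ contained incomparable $W,W'$, moving mass from them to $W\cap W'$ and $W+W'$ would keep $\pi$ optimal and increase $\E(\dim W)^2$. So $\pi$ is supported on a chain.

Consider the cosets $B\subseteq V$ of members of this chain. Any two are nested or disjoint. Choose a function $0\le\omega\le a_+$ of largest total mass subject to $\omega(B)\le K\sqrt{|B|/|V|}$ for these $B$. The maximal sets $B$ for which equality holds are disjoint, and each has $\omega(B)\ge a(B)$. Outside them $\omega=a_+$, since otherwise $\omega$ could be increased. Hence $\omega(V)\ge a(V)=1$. The distribution $\nu=\omega/\omega(V)$ obeys the same constraints, so $f(\nu,W)\ge\kappa/2-\log K$ for every $W$ in the chain.
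\end{proof}

\subsection{Extraction from a constant number of samples}

\begin{lemma}\label{lem:sum}
Let $(X_b,\Omega_b)$, for $1\le b\le D=2^r$, be independent copies of a finitely supported pair $(X,\Omega)$ with $X\in\F_2^\kappa$. Some subspace $U$ satisfies
\[
\dim U\le H(X_1+\dots+X_D\mid\Omega_1,\dots,\Omega_D)+\frac{24\kappa}r,\qquad H(X\bmod U\mid\Omega)\le\frac{24\kappa}r.
\]
\end{lemma}
\begin{proof}
Let $h_i$ be the conditional entropy of the sum of $2^i$ copies. Since $0\le h_0\le\dots\le h_r\le\kappa$, some $i<r$ has $\delta=h_{i+1}-h_i\le\kappa/r$. Let $Z_\omega$ be the sum of $2^i$ copies conditioned on their side information being $\omega$. For independent $\omega,\omega'$ we have $\E\,d[Z_\omega;Z_{\omega'}]=\delta$. Fix $\omega'$ with $\E_\omega d[Z_\omega;Z_{\omega'}]\le\delta$. Fact~\ref{fact:pfr} gives $U$ with $d[Z_{\omega'};U]\le11\delta$, so $\E_\omega d[Z_\omega;U]\le12\delta$. It follows that $\dim U\le h_i+24\delta$ and $H(X\bmod U\mid\Omega)\le\E_\omega H(Z_\omega\bmod U)\le24\delta$.
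\end{proof}

\begin{lemma}\label{lem:extract}
For every $0<\eps\le1$ there is an even $k$ with the following property. Let $X$ be any random variable in $\F_2^\kappa$, for any $\kappa$, and let $X_1,\dots,X_k$ be independent copies. Then there are $\F_2$-linear combinations $Y_1,\dots,Y_{k/2}$ of the $X_i$ with
\[
\frac1kH(Y_1,\dots,Y_{k/2})\ge\min_W\Bigl[H(X\bmod W)+\tfrac12\dim W\Bigr]-\eps\kappa.
\]
\end{lemma}
\begin{proof}
Put $\Lambda=2/\eps$, $r=\lceil100/\eps^2\rceil$, $D=2^r$, and $L=rD/2$. We choose the combinations, called \emph{checks}, at random. A block of level $0$ has $r$ copies of $X$ and no checks. A block of level $\ell$ will have $k_\ell=rD^\ell$ copies. A block of level $\ell+1$ consists of $D$ independent blocks of level $\ell$, with their checks, and $k_\ell/r$ new checks. Each new check is the sum of one copy from each of the $D$ sub-blocks, with all positions uniform and independent. Every level adds $1/(rD)$ checks per copy, so a block of level $L$ has $k=k_L$ copies and $k/2$ checks. All entropies below are conditioned on the random positions. It suffices to prove the bound in this averaged form.

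Write $\mathbf X_\ell$ and $\mathbf Y_\ell$ for the copies and checks of a block of level $\ell$, and define
\[
e_\ell(U\mid W)=\frac{H(\mathbf X_\ell\bmod U\mid\mathbf Y_\ell,\ \mathbf X_\ell\bmod W)}{k_\ell},\qquad
e(U)=\frac{H(\mathbf X_L\bmod U\mid\mathbf Y_L)}k.
\]
Conditioning reduces entropy, so $e_\ell(U\mid W)$ is nonincreasing in $\ell$. Also $e(U)\le e(W)+e_L(U\mid W)$. Fix $W$ minimizing $\dim W+\Lambda e(W)$. Comparing with the whole space, and then with an arbitrary $U$, gives
\begin{equation}\label{eq:W}
e(W)\le\kappa/\Lambda,\qquad \dim U\ge\dim W-\Lambda\,e_\ell(U\mid W)\quad(0\le\ell\le L).
\end{equation}

Order the checks by level, and let $\Xi=\mathbf X_L\bmod W$. Consider a new check in a block of level $\ell+1$. Let $h$ be its entropy given $\Xi$ and all earlier checks. Other blocks of level $\ell+1$ are independent of this one and can be ignored. For each sub-block $b$, let $\Omega_b'$ record
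\begin{itemize}[itemsep=0pt]
\item its internal checks and its copies modulo $W$;
\item the positions and values of its copies that are used by earlier new checks of this block.
\end{itemize}
Let $\Omega_b$ consist of $\Omega_b'$ and the position used by the present check. The $\Omega_b$ determine everything in the block that we conditioned on. Moreover, the pairs formed by the $b$-th summand and $\Omega_b$ are independent and identically distributed. Lemma~\ref{lem:sum} therefore gives $U$ with $\dim U\le h+24\kappa/r$ and
\[
\frac{24\kappa}r\ge\frac1{k_\ell}\sum_{i=1}^{k_\ell}H(X_i\bmod U\mid\Omega')\ge\frac{H(\mathbf X_\ell\bmod U\mid\Omega')}{k_\ell}\ge e_\ell(U\mid W)-\frac\kappa r.
\]
The last step holds because $\Omega'$ reveals at most $k_\ell/r$ extra copies. By~\eqref{eq:W}, $h\ge\dim W-49\Lambda\kappa/r$. Summing over all checks,
\[
H(\mathbf Y_L)=I(\mathbf Y_L;\Xi)+H(\mathbf Y_L\mid\Xi)\ge k\Bigl(H(X\bmod W)-\frac\kappa\Lambda\Bigr)+\frac k2\Bigl(\dim W-\frac{49\Lambda\kappa}r\Bigr).
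\]
The two error terms total at most $\eps k\kappa$.
\end{proof}

By translation, both lemmas also apply when $X$ takes values in an affine subspace of dimension $\kappa$.

\section{The closest stabilizer code to an explicit state}\label{sec:explicit}

\begin{theorem}\label{thm:explicit}
Fix $\eta>0$. Given a positive semidefinite $m$-qubit matrix $\rho$, a classical randomized algorithm finds in time $2^{O(m)}$ a stabilizer projector with $\val(\rho,\Pi)\ge2^{-\eta m}\Gamma(\rho)$.
\end{theorem}

The following lemma implements Step 3 of Section~\ref{sec:recipe}.

\begin{lemma}\label{lem:step}
Fix $0<\eta\le1/2$. Let $\psi\ne0$ be an explicit vector on $t\le m$ qubits with $F(\psi)\ge2^{-t/2+\eta m}\|\psi\|^2$. In time $2^{O(m)}$ one can list stabilizer projectors, one of which has rank $2^{t-s}$ with
\[
s\ge\eta m\qquad\text{and}\qquad F(\Pi\psi)\ge2^{-\eta s}F(\psi).
\]
\end{lemma}

\subsection{Construction of the algorithm}

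Normalize $\psi$ for notational convenience. Put $\lambda=1/\eta$ and $\delta=\eta m/8$. Let $k$ be given by Lemma~\ref{lem:extract} for $\eps=\eta^2/16$. We always run Corollary~\ref{cor:round} with additive error $\delta$. Its inputs have dimension at most $2m$, so this is a fixed accuracy.

The algorithm explores a tree of isotropic subspaces $R\subseteq\F_2^{2t}$, rooted at $\{0\}$. At a node $R$ of dimension $c$, choose a Clifford frame in which $R$ consists of the $Z$-strings on the first $c$ qubits. Write $\psi=\sum_x\ket x\psi_x$ and $p(x)=\|\psi_x\|^2$. There are two kinds of children.

\medskip\noindent\textbf{Move 1: Enlarge $R$.} For each $x$ with $p(x)>0$, form the distribution
\[
\mu_x(P)=\frac{\bra{\psi_x}P\ket{\psi_x}^2}{2^{t-c}\,p(x)^2}
\]
on $R^\perp/R$, the Paulis on the remaining qubits. Run Corollary~\ref{cor:round} on $\mu_x$ with parameter $2$. For each listed $Z$, the preimage of $Z\cap Z^\perp$ in $R^\perp$ is a child.

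\medskip\noindent\textbf{Move 2: Shrink $R$.} Take $k$ independent samples from $p$. Let $\mathcal D$ be the set of all conditional laws of one linear combination of the samples, given values of positive probability for any set of linear combinations. It can be computed in time $2^{O(m)}$. Run Corollary~\ref{cor:round} on each $\mu\in\mathcal D$, once with parameter $2$ and once with parameter $\lambda$. For each listed $U\subseteq\F_2^c$, the annihilator of $U$ in $R$ is a child.

\medskip\noindent\textbf{The full algorithm.} Explore the tree to depth $\lceil8/\eta\rceil+1$. For every node, list the projectors onto all of its joint eigenspaces. The time is $2^{O(m)}$.

\subsection{Analysis of the algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\phi$ be a stabilizer state with $\ip\phi\psi=\sqrt F$, where $F=F(\psi)$, and let $S$ be its Lagrangian. Measure the alignment of a node by
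\[
\gamma(R)=2\dim(R\cap S)-\dim R.
\]
It is $0$ at the root and never exceeds $m$. So at depth at most $m/\delta=8/\eta$ there is a node $R$ none of whose children has alignment at least $\gamma(R)+\delta$. Fix this node. By (S2), write $\phi=2^{-\kappa/2}\sum_{x\in V}\ket x\phi_x$ with $\kappa=\dim V$, and let $S'$ be the common Lagrangian of the $\phi_x$. Define
\[
J(\nu,\mu)=H(\nu,\mu)-2H(\nu)=\E_{x\sim\nu}\log\frac{\nu(x)^2}{\mu(x)}.
\]

\medskip\noindent\emph{What Move 1 rules out.} We claim that
\begin{equation}\label{eq:fibre}
|\ip{\phi_x}{\psi_x}|^2\le p(x)\,2^{-(t-c)/2+\delta}\qquad\text{for all }x\in V.
\end{equation}
Suppose this fails at $x$. Expanding $\ket{\phi_x}\bra{\phi_x}$ in Paulis gives $\sum_{P\in S'}\sqrt{\mu_x(P)}\ge2^\delta$. The distribution $\nu$ on $S'$ proportional to $\sqrt{\mu_x}$ then has $J(\nu,\mu_x)\le-2\delta$. So some listed $Z$ has $2\dim(Z\cap S')-\dim Z\ge\delta$. Let $Z'=Z\cap Z^\perp$. The image of $Z\cap S'$ in the symplectic space $Z/Z'$ is isotropic, so it has at most half the dimension. Hence $2\dim(Z'\cap S')-\dim Z'\ge\delta$. The preimage $R'$ of $Z'$ satisfies
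\[
\dim R'=c+\dim Z',\qquad\dim(R'\cap S)=\dim(R\cap S)+\dim(Z'\cap S').
\]
Thus $\gamma(R')\ge\gamma(R)+\delta$, a contradiction.

\medskip\noindent\emph{What Move 2 rules out.} If $R'$ is the annihilator of $U$, then $R'\cap S$ is the annihilator of $U+V_0$. Therefore
\begin{equation}\label{eq:dual}
\gamma(R')-\gamma(R)=2\dim(U\cap V_0)-\dim U,\qquad \dim R'-\dim(R'\cap S)=\kappa-\dim(U\cap V_0).
\end{equation}
By the first identity, Corollary~\ref{cor:round}, and the choice of $R$,
\begin{equation}\label{eq:lowerJ}
J(\nu',\mu)\ge-2\delta\qquad\text{for all }\mu\in\mathcal D\text{ and all }\nu'\text{ supported on a coset of }V_0.
\end{equation}

\medskip\noindent\emph{Spreading.} For $x\in V$, let $a(x)=2^{-\kappa/2}\operatorname{Re}\ip{\phi_x}{\psi_x}/\sqrt F$. Then $a(V)=1$. For affine $B\subseteq V$, the vector $|B|^{-1/2}\sum_{x\in B}\ket x\phi_x$ is a stabilizer state. Its overlap with $\psi$ is at most $\sqrt F$ in modulus, so $a(B)\le\sqrt{|B|/|V|}$. Let $\nu$ be given by Lemma~\ref{lem:spread} with $K=1$. From $\nu\le|a|$, inequality~\eqref{eq:fibre}, and $F\ge2^{-t/2+\eta m}$, we get
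\begin{equation}\label{eq:upperJ}
J(\nu,p)\le c/2-\kappa-\eta m+\delta.
\end{equation}

\medskip\noindent\emph{Extraction.} Draw $X_1,\dots,X_k$ from $\nu$. Lemma~\ref{lem:extract} gives combinations with $H(Y_1,\dots,Y_{k/2})\ge k(\frac12-\eps)\kappa$. Reveal the sequence
\[
Y_1,\dots,Y_{k/2},X_1,\dots,X_k
\]
one term at a time. Given the past, let $\nu_i$ be the law of the $i$-th term. Let $\mu_i\in\mathcal D$ be its law, given the same past, when the samples come from $p$ instead. This is well defined because $p>0$ on the support of $\nu$. Each $\nu_i$ lives on a coset of $V_0$. Multiplying conditional probabilities gives
\[
\sum_{i=1}^{3k/2}\E\,J(\nu_i,\mu_i)=k\,J(\nu,p).
\]
Bound the last $k$ terms by~\eqref{eq:lowerJ} and the right side by~\eqref{eq:upperJ}. On average over $i\le k/2$ and over the past, we obtain
\[
\E\,J(\nu_i,\mu_i)\le c-2\kappa-2\eta m+6\delta,\qquad\E\,H(\nu_i)\ge\kappa-2\eps\kappa.
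\]
Since $2\eps\kappa\lambda\le\delta$, some $i$ and some past satisfy
\[
H(\nu_i,\mu_i)-\lambda H(\nu_i)=J(\nu_i,\mu_i)-(\lambda-2)H(\nu_i)\le c-\lambda\kappa-2\eta m+7\delta.
\]

\medskip\noindent\emph{Rounding.} Move 2 with parameter $\lambda$ thus lists $U$ with
\[
\dim U-\lambda\dim(U\cap V_0)\le c-\lambda\kappa-\eta m.
\]
Let $R'$ be its annihilator, $s=\dim R'=c-\dim U$, and $w=\kappa-\dim(U\cap V_0)$. The last display says $s\ge\eta m+\lambda w$. So $s\ge\eta m$ and $w\le\eta s$. By~\eqref{eq:dual} and (S2), $\phi$ equals $2^{-w/2}$ times a sum of $2^w$ stabilizer states, each in a joint eigenspace of $R'$. One of them has squared overlap at least $2^{-w}F$ with $\psi$. The projector onto its eigenspace is the required $\Pi$.
\end{proof}

\begin{corollary}\label{cor:improper}
Fix $0<\eta\le1/2$. Given a vector $\psi$ on $m$ qubits, one can find in time $2^{O(m)}$ a stabilizer projector with $\val(\psi,\Pi)\ge2^{-2\eta m}F(\psi)$.
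\end{corollary}
\begin{proof}
Starting from $\Pi=I$, apply Lemma~\ref{lem:step} recursively to $\Pi\psi$, viewed as a vector on the logical qubits of $\Pi$. By (S1), this view does not change $F(\Pi\psi)$. Explore to depth $\lceil1/\eta\rceil$ and return the best projector seen.

Follow the projectors promised by the lemma while its hypothesis holds. Each step removes $s\ge\eta m$ qubits and loses a factor at most $2^{\eta s}$. Within $1/\eta$ steps we reach $\Pi$, of rank $2^t$, at which the hypothesis fails. There,
\[
2^{-\eta m}F(\psi)\le F(\Pi\psi)<2^{-t/2+\eta m}\|\Pi\psi\|^2=2^{\eta m}\val(\psi,\Pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We may assume $\eta\le1$. Apply Corollary~\ref{cor:improper} with parameter $\eta/2$ to the $2m$-qubit vector $\vect\rho$. By Lemma~\ref{lem:operator}, we get a stabilizer projector $Q$ with $\val(\vect\rho,Q)\ge2^{-2\eta m}\Gamma(\rho)^2$. Define $K_{(i,l),(j,k)}=Q_{(i,j),(k,l)}$. Then $\vect K$ is $\vect Q$ with its qubits permuted. So $K$ is a stabilizer operator, $\|K\|_2=\sqrt{\tr Q}$, and
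\[
\val(\vect\rho,Q)=\frac{\sum_{ijkl}\rho_{ji}\,Q_{(i,j),(k,l)}\,\rho_{kl}}{\sqrt{\tr Q}}=\frac{\tr(K(\rho\otimes\rho))}{\|K\|_2}.
\]
Lemma~\ref{lem:operator} yields $\Pi$ with $\val(\rho\otimes\rho,\Pi)\ge2^{-2\eta m}\Gamma(\rho)^2$. The best of the four projectors in Lemma~\ref{lem:product} has value at least $2^{-\eta m}\Gamma(\rho)$.
\end{proof}

\section{Agnostic tomography of stabilizer codes}\label{sec:copies}

\begin{theorem}\label{thm:main}
Fix $0<\eta<1$. There is a quantum algorithm that, given $0<\tau\le1/2$ and copies of an $n$-qubit state with $\Gamma(\rho)\ge\tau$, outputs with probability at least $2/3$ generators of a stabilizer code with
\[
\val(\rho,\Pi)\ge(1-\eta)\,\Gamma(\rho)^{1+\eta}.
\]
It uses $\poly(n)\cdot(1/\tau)^{O_\eta(1)}$ time and copies.
\end{theorem}

We first record the consequences. Note that $\val(\rho,\Pi)$ can be estimated efficiently by measuring $\Pi$.

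\begin{corollary}\label{cor:magic}
If $\psi$ is Clifford-equivalent to $\bar\psi$, then $M(\psi)=\log(1/\Gamma(\psi))$. For fixed $\eta>0$, given $M_0\ge M(\psi)$ and copies of $\psi$, one can estimate $M(\psi)$ to error $\eta(M(\psi)+1)$ in time $\poly(n,2^{M_0})$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:operator} gives $F(\psi^{\otimes2})=F(\psi\otimes\bar\psi)=\Gamma(\psi)^2$. Lemma~\ref{lem:product} gives $F(\psi^{\otimes k})\le\Gamma(\psi)^k$. Since $F$ is supermultiplicative, the formula follows. Now apply Theorem~\ref{thm:main} with a smaller $\eta$ and estimate the value of its output.
\end{proof}

\begin{corollary}\label{cor:nonneg}
Fix $\eta>0$. Given copies of a pure state $\psi$ with nonnegative amplitudes and $F(\psi)\ge\tau$, one can find a stabilizer state of fidelity at least $(1-\eta)F(\psi)^{1+\eta}$ in time $\poly(n,1/\tau)$.
\end{corollary}
\begin{proof}
Run Theorem~\ref{thm:main} with a smaller $\eta$, and let $V,W$ be as in (S3) for its output. Let $\ket B$ be the uniform superposition over $B$, and let $B$ range over the cosets of $W$ in $V$. Then
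\[
\val(\psi,\Pi)\le\frac{\sum_B\psi(B)^2}{\sqrt{|V||W|}}\le\ip V\psi\cdot\max_B\ip B\psi.
\]
So $\ket V$ or some $\ket B$ has fidelity at least $\val(\psi,\Pi)$. There are $\tr\Pi\le\val(\psi,\Pi)^{-2}$ cosets. Estimate all these fidelities and keep the best state.
\end{proof}

\begin{corollary}\label{cor:das}
Fix $\eta>0$. Given $A\subseteq\F_2^n$ of size $N\ge2$, a classical randomized algorithm finds in time $\poly(n,N)$ an affine $V$ with $I(A,V)\ge N^{-\eta}\max_{V'}I(A,V')$.
\end{corollary}

We prove this corollary after the theorem.

\subsection{Construction of the algorithm}

Fix $0<\eps\le1/6$ and let $d=\log(1/\tau)\ge1$. We first show how to list projectors, one of which satisfies
\begin{equation}\label{eq:goal}
\val(\rho,\Pi)\ge\tau^{6\eps}\,\Gamma(\rho).
\end{equation}
Each step below produces polynomially many candidates, and the next step is run on all of them. We describe what happens for a good candidate.

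Let $\Pi^*$ be optimal. Then $\tr(\Pi^*\rho)\ge\tau$ and $\tr\Pi^*\le\tau^{-2}$. The code has an orthonormal basis of stabilizer states that are Pauli translates of one another. One of them, $\phi$, has $\bra\phi\rho\ket\phi\ge\tau^2$.

\medskip\noindent\textbf{Step 1: Find a basis in which $\Pi^*$ is sparse.}
Let $\beta=\tau^{O(1)}$ be the fidelity guaranteed by Lemma~\ref{lem:weak} for $f=\tau^2/4$, and let $N=\lceil\beta^{-1}\ln(8/\tau^2)\rceil$. Put $K_0=I$. For $i=1,\dots,N$, prepare the state proportional to $K_{i-1}\rho K_{i-1}^\dagger$ by postselection. Let $\chi_i$ be the output of Lemma~\ref{lem:weak} on it, and put $K_i=(I-\ket{\chi_i}\bra{\chi_i})K_{i-1}$.

We claim that some $\chi_i$ has $|\ip{\chi_i}\phi|>\tau/(2N)$. Until this happens, $\|K_i^\dagger\phi-\phi\|\le\tau/2$ by telescoping, and so $\bra\phi K_i\rho K_i^\dagger\ket\phi\ge\tau^2/4$. Thus postselection is efficient and the promise of the next round holds. Each such round multiplies $\tr(K_i\rho K_i^\dagger)$ by at most $1-\beta$. After $N$ rounds the trace would be at most $\tau^2/8$, a contradiction.

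Apply a Clifford unitary that takes this $\chi_i$ to $\ket{0^n}$. The nonzero amplitudes of $\phi$ have equal modulus, so there are now at most $4N^2/\tau^2$ of them. Hence the support $V$ of $\Pi^*$ has dimension $\kappa\le m$ for a known integer $m=O(d)$. We also take $m\ge\log(4/\eps)$.

\medskip\noindent\textbf{Step 2: Restrict to $O(d)$ qubits.}
Measure $\poly(1/\tau)$ copies in the computational basis. With high probability, the set $A$ of outcomes contains every $x$ with $\rho_{xx}\ge\tau^22^{-3m-2}$. We prove the next lemma below.

\begin{lemma}\label{lem:local}
From $A$ and $\poly(1/\tau)$ further outcomes, one can list in polynomial time affine subspaces of dimension $O(d)$. With high probability, one of them satisfies $\Gamma(P_B\rho P_B)\ge\tau^{4\eps}\Gamma(\rho)$.
\end{lemma}

\noindent\textbf{Step 3: Solve the explicit problem.}
View $P_B\rho P_B$ as an operator on $\dim B=O(d)$ qubits. By Lemma~\ref{lem:product}, this does not change $\Gamma$. Use full tomography to find a positive semidefinite estimate with Hilbert--Schmidt error at most $\frac12(1-2^{-\eps})\tau^2$. Every value changes by at most this amount. Run Theorem~\ref{thm:explicit} on the estimate, with a fixed accuracy small enough that its approximation factor is at least $\tau^\eps$. The output is a projector $\Pi\preceq P_B$, so $\val(\rho,\Pi)=\val(P_B\rho P_B,\Pi)$. Its value is at least $\tau^{5\eps}\Gamma(\rho)-(1-2^{-\eps})\tau^2$, which implies~\eqref{eq:goal}.

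\subsection{Analysis of the algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
First suppose $d<4/\eps$. Let $B$ be the affine hull of $A$, which has bounded dimension. Then
\[
\|\Pi^*(I-P_B)\sqrt\rho\|_2^2\le\sum_{x\in V\setminus A}\rho_{xx}\le\tau^22^{-2m-2}.
\]
So $\val(P_B\rho P_B,\Pi^*)\ge(1-2^{-m})\Gamma(\rho)\ge\tau^\eps\Gamma(\rho)$.

Now suppose $d\ge4/\eps$. For $x\in V$, let $a(x)=\operatorname{Re}\bra x\Pi^*\rho\ket x/\tr(\Pi^*\rho)$, so that $a(V)=1$. For affine $B\subseteq V$, Lemma~\ref{lem:operator} and (S3) give
\[
a(B)\le\frac{\Gamma(\rho)\,\|P_B\Pi^*\|_2}{\tr(\Pi^*\rho)}=\sqrt{|B|/|V|}.
\]
Also $|a(x)|\le\sqrt{\rho_{xx}}/\tau$, so $\sum_{x\in V\setminus A}|a(x)|\le\frac12|V|^{-1/2}$. Hence $a\mathbf 1_A/a(A\cap V)$ satisfies the hypothesis of Lemma~\ref{lem:spread} with $K=3$. We obtain $X\in A\cap V$ with $H(X\bmod W)\ge\frac12(\kappa-\dim W)-2$ for all $W\subseteq V_0$.

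Apply Lemma~\ref{lem:sum} to $X$. Its subspace has dimension at least $\kappa-48\kappa/r-4$, so the sum of $D=2^r$ copies of $X$ has entropy at least $\kappa-72\kappa/r-4$. The $D$-fold sumset $P=A+\dots+A$ therefore satisfies
\[
\log|P\cap V_0|\ge\kappa-72m/r-4,\qquad\log|P|=O(Dd).
\]
Run Lemma~\ref{lem:sets} on $P$. Choose the constant $r$ large, then $\lambda$ large and the accuracy small. Some listed $U$, with $w=\kappa-\dim(U\cap V_0)$, then has
\[
w+\frac{\dim U}\lambda\le\eps d+4\le2\eps d.
\]
Keep only the listed subspaces of dimension at most $2\lambda\eps d$.

The support $V$ meets $2^w$ cosets $B$ of $U$, and $\Pi^*\sqrt\rho=\sum_B\Pi^*P_B\sqrt\rho$. By the triangle inequality, one coset has
\[
\tr(\Pi^*P_B\rho P_B)\ge4^{-w}\tr(\Pi^*\rho)\ge\tau^{4\eps}\tr(\Pi^*\rho).
\]
This coset has probability at least $\tau^2$, so with high probability it contains one of the further outcomes. List $y+U$ for every kept $U$ and every such outcome $y$.
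\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Steps 1--3 with each of $\tau'=2^{-1},2^{-2},\dots,2^{-\lceil\log1/\tau\rceil}$ in place of $\tau$. One choice has $\Gamma/2\le\tau'\le\Gamma$. By~\eqref{eq:goal}, it yields a projector of value at least $2^{-6\eps}\Gamma^{1+6\eps}$. Estimate the values of all candidates to error $\eps\tau^2$ and return the best. Since $\tau^2\le\Gamma^{1+6\eps}$, the choice $\eps=\eta/8$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:das}]
Let $\rho=\frac1N\sum_{x\in A}\ket x\bra x$. By (S3), a projector $\Pi$ with support $V$ has
\[
\val(\rho,\Pi)\le\val(\rho,P_V)=\sqrt{I(A,V)/N}.
\]
So we may take $\Pi^*=P_V$ and $\tau=1/N$. Then $|V|\le N^2$, and Step 1 is not needed. Steps 2 and 3 are classical because $\rho$ is known. Return the support of the best candidate. By~\eqref{eq:goal}, the loss in $I$ is at most $N^{12\eps}$.
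\end{proof}

\section{Lower bound for additive error}\label{sec:lower}

The quantum exponential time hypothesis (QETH) says that 3-SAT on $N$ variables has no bounded-error quantum algorithm with running time $2^{o(N)}$. The deterministic reduction of Cygan et al.~\cite{Cygan} then rules out time $2^{o(m\log m)}$ for deciding whether one $m$-vertex graph is isomorphic to a subgraph of another.

\begin{theorem}\label{thm:lower}
Under QETH, no algorithm estimates $\Gamma$ to additive error $\eps$ from copies of a pure $n$-qubit state in time $\poly(n)\cdot(1/\eps)^{o(\log\log1/\eps)}$.
\end{theorem}
\begin{proof}
We build a state whose optimal codes are matchings, and then break the ties using two graphs.

\medskip\noindent\emph{A gadget.} For a large constant $b$, there is a unit vector $\psi$ on $b$ qubits, with entries in $\mathbb Q(i)$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
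\item $\val(\psi,\Pi)<2^{-b/2}=\val(\psi,I)$ for all $\Pi\ne I$;
\item the numbers $u_P=|\bra\psi P\ket\psi|$, for nonidentity Pauli strings $P$, lie in $(0,1)$, and $u_P=u_{Q_1}\cdots u_{Q_j}$ only if $j=1$ and $Q_1=P$.
\end{enumerate}
Indeed, by standard tail bounds, a Haar-random vector violates (i) for a fixed $\Pi$ with probability $\exp(-\Omega(2^{b/2}))$, and there are $2^{O(b^2)}$ projectors. So (i) holds on a nonempty open set. On a smaller open set the $u_P$ stay away from $0$ and $1$, which leaves finitely many equations to avoid in (ii). None holds identically, because the forms $\bra\psi P\ket\psi$, including $P=I$, are pairwise nonproportional irreducible real quadratics. Finally, rational points are dense in the sphere.

\medskip\noindent\emph{The optimal codes.} Consider a product of blocks, each equal to $\psi$ or $\bar\psi$. A \emph{matching} is a projector that pairs some $\psi$-blocks with $\bar\psi$-blocks, projects each pair onto $2^{-b/2}\vect I$, and acts as the identity elsewhere. All matchings have the same value as $I$, so they are optimal by (i) and Lemma~\ref{lem:product}. We show by induction on the number of blocks that there are no other optimal projectors.

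Let $\Pi$ be optimal. Apply the proof of Lemma~\ref{lem:product} with $\rho$ one block and $\sigma$ the rest. Equality must hold throughout. By (i), $\Pi_A=\Pi_A'=I$, so $c=0$. By induction, $\Pi_B$ is a matching. If $a=0$, then $\Pi=I\otimes\Pi_B$. Otherwise, equality in~\eqref{eq:parseval} says that the $a$-qubit marginal is pure. This forces $a=b$, since a product state has a relation $u_{PQ}=u_Pu_Q$. Equality in~\eqref{eq:cs}, normalized by the identity term, gives
\[
\tr(P_j\rho)=\tr(Q_j\Pi_B\sigma)/\tr(\Pi_B\sigma)\qquad\text{for all }j.
\]
We may take $Q_j$ to be trivial on the blocks matched by $\Pi_B$. By (ii), for nonidentity $P_j$ the operator $Q_j$ is $\pm P_j$ on a single unmatched block. The $Q_j$ form a group up to phase, so this is the same block for all $j$. If it equals the first block, the signs put $P\otimes P$ in $T$ for every $P$. That is impossible because $(XX)(YY)(ZZ)=-I$. So it is a conjugate block, $T$ contains every $P\otimes P^{\mathsf T}$, and $\Pi$ is a matching.

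\medskip\noindent\emph{The reduction.} Let $\Psi=\psi^{\otimes m}\otimes\bar\psi^{\otimes m}$. The numbers $\val(\Psi,\Pi)^2$ have a common denominator $2^{O(m)}$. So every projector other than a matching falls short of $\Gamma(\Psi)=2^{-bm}$ by at least $2^{-O(m)}$.

Choose orthonormal $v_0,v_1\perp\psi$. For a pair $e\subseteq[m]$, let $v_e$ be the product vector with $v_1$ on the blocks in $e$ and $v_0$ on the others. Given graphs $G,G'$ on $[m]$, put
\[
w=\sum_{e\in G}\sum_{e'\in G'}v_e\otimes\bar v_{e'},\qquad\text{so that }\|w\|\le m^2.
\]
If a matching $\Pi$ leaves a block unmatched, then $\bra\Psi\Pi\ket w=0$. If it is the perfect matching given by a permutation $\pi$, then $\bra\Psi\Pi\ket w=2^{-bm}|\pi(G)\cap G'|$. Hence for $\zeta=2^{-Cm}$ with $C$ large,
\[
\Bigl|\,\Gamma(\Psi+\zeta w)-2^{-bm}\bigl(1+2\zeta\max_\pi|\pi(G)\cap G'|\bigr)\Bigr|\le\zeta^2m^4.
\]
The norm of $\Psi+\zeta w$ is known, and the normalized state can be prepared to sufficient precision in time $2^{O(m)}$. An estimate of its $\Gamma$ to error $2^{-O(m)}$ determines $\max_\pi|\pi(G)\cap G'|$, and therefore whether $G$ embeds in $G'$.
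\end{proof}

\appendix
\section{Deferred proof}\label{app}

We use two known tools.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Density matrix exponentiation}~\cite{LMR,KLLOY}. Controlled $e^{-i\rho t}$ can be implemented to diamond-norm error $\zeta$ from copies of $\rho$ in time $\poly(n,t,1/\zeta)$.
\item \emph{Random purification}~\cite{TWZ,PSTW}. There is a channel that maps $N$ copies of any $n$-qubit state of rank at most $r$ to $N$ copies of one uniformly random purification with an $r$-dimensional ancilla. It can be implemented to error $\zeta$ in time $\poly(N,n,\log1/\zeta)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $\rho=\sum_i\lambda_i\ket{v_i}\bra{v_i}$, and let $\phi$ be a stabilizer state with $\bra\phi\rho\ket\phi\ge f$. Run phase estimation for $e^{-i\rho}$ on a copy of $\rho$, and keep the copy if the estimate exceeds $3f/8$. With exact exponentiation, $v_i$ is kept with a probability $g_i$ that can be made at least $1/2$ for $\lambda_i\ge f/2$ and at most $\zeta$ for $\lambda_i\le f/4$. So in time $\poly(n,1/f,1/\zeta)$ we can prepare, to trace distance $O(\zeta/f)$, the normalization $\rho'$ of
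\[
\tilde\rho=\sum_{\lambda_i>f/4}g_i\lambda_i\ket{v_i}\bra{v_i}.
\]
Eigenvalues below $f/2$ contribute at most $f/2$ to $\bra\phi\rho\ket\phi$, so $\bra\phi\tilde\rho\ket\phi\ge f/4$. Hence $F(\rho')\ge f/4$ and $\rho'\preceq(4/f)\rho$. The rank of $\rho'$ is at most a known power of two $r\le\min(8/f,2^n)$.

Every purification of $\rho'$ with an $r$-dimensional ancilla has fidelity at least $f/(4r)$ with some $\phi\otimes\ket j$. Run Fact~\ref{fact:self} on copies of a random purification, with $\zeta$ a sufficiently small inverse polynomial. It returns a stabilizer state $\sum_jc_j\chi_j\otimes\ket j$ of fidelity $\beta=f^{O(1)}$, where each $\chi_j$ with $c_j\neq0$ is a stabilizer state. By Cauchy--Schwarz, $\beta\le\sum_j\bra{\chi_j}\rho'\ket{\chi_j}$. So some $\chi_j$ has fidelity at least $f\beta/(4r)=f^{O(1)}$ with $\rho$. Estimate these fidelities and return the best state. The same estimates allow the success probability to be amplified.
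\end{proof}

\end{document}
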